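# System Identification from Records Shorter than the Lag: a root law for the archive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank tests for identification from multiple data records need records longer than the lag of the system, which grows in proportion to its order $n$. We show that far shorter records suffice when they come from stationary, non-Gaussian operation. Consider a generic stable linear system with $q$ measured channels and Gaussian noise of unknown spectrum, driven by $r<q$ independent white sources whose cumulants of a fixed order $s\ge3$ are nonzero. The shortest record length at which the order-$s$ cumulants determine this system among those of order at most $n$, up to ordering and scaling of the sources, is asymptotic to
$$q^{-1}\big[(s-1)!\,(1+r/q)\,n\big]^{1/(s-1)}.$$
The same exponent holds for generic open-loop plants with at least as many outputs as inputs and an input filter of limited order. For bounded sources of small amplitude $\varepsilon$ in white Gaussian noise, and record lengths between two consecutive thresholds, the number of independent records needed is of order $\varepsilon^{-2s}$.

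## 1 Introduction

An archive of operating data consists of fragments, each starting from its own unknown state. Holcomb and Bitmead [9] showed that fragments which are individually inadequate can identify a linear system collectively, and gave a rank test for when they do. One requirement, however, cannot be shared among the fragments: the record length $\ell$ must exceed the lag $L$. A plant of order $n$ with $p$ outputs has $L\ge n/p$. Shorter records contribute nothing to the test, however numerous they are.

Later theory keeps this requirement. Van Waarde et al. [15] extend the fundamental lemma of [16] to several data sets. Markovsky and Dörfler [12] and Camlibel and Rapisarda [4] give necessary and sufficient rank conditions, and Kiani and Lagoa [10] treat large numbers of noisy fragments. All work with windows long enough to contain the system's difference equations. If the initial states are arbitrary this is unavoidable, because for $p\ell\le n$ every signal of length $\ell$ is a trajectory of a generic plant.

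In an operating archive the initial states are not arbitrary. The same system produced them from its unrecorded past, so their distribution carries information about it. We determine how much record length this information saves. For generic systems in stationary operation, third-order cumulants need records of length proportional to $n^{1/2}$, fourth-order cumulants need $n^{1/3}$, and so on. We find the sharp constant and prove global uniqueness. No time stamps or ordering of the records are used.

Cumulants have a long history in identification [7,13]. The methods known to us use lags extending at least to the order of the difference equation being fitted. Recke et al. [14] obtain identifiability results from cumulants at a single instant, for autoregressions whose whole state is measured. Here the number of channels is fixed while the order grows. The nearest analogue is the identifiability of generic hidden Markov models from short windows [1], where the order of the statistics used grows with the window.

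Two ideas are borrowed. Passing from local to global uniqueness by comparing tangent spaces comes from the study of tensor decompositions [5,6]. The link between moment order and sample size at low signal-to-noise ratio comes from multi-reference alignment [2,3]. The new ingredients are an independence lemma for sliding windows of an impulse response, and an argument which uses one spare sample per record to recover the annihilators and the state from a tangent space.

Section 2 describes the system and its data equation, and Section 3 the estimator. Section 4 states the identifiability theorems, which are proved in Section 5. Section 6 treats weakly excited archives.

## 2 Records from a running system

### 2.1 System

Collect the $m$ inputs $u_t$ and $p$ outputs $y_t$ of a plant in $w_t\in\mathbb R^q$, $q=m+p$. We describe the plant and its operating environment jointly by
$$\mathcal S:\qquad x_{t+1}=Ax_t+Be_t,\qquad w_t=Cx_t+v_t,\tag{1}$$
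with $x_t\in\mathbb R^n$ and unmeasured sources $e_t\in\mathbb R^r$. Fix an integer $s\ge3$.

**Assumption 1.** The matrix $A$ is Schur stable and $x$ is stationary. The variables $e_{i,t}$ are independent over $i$ and $t$. Each has zero mean, a finite $s$th absolute moment, and a law depending only on $i$. The noise $v$ is a stationary Gaussian process independent of $e$.

The source laws and the noise spectrum are unknown. Let $\kappa_i$ be the order-$s$ cumulant of source $i$. Write
$$W(z)=C(zI-A)^{-1}B=\sum_{k\ge0}H_kz^{-k-1},\tag{2}$$
set $H_k=0$ for $k<0$, and let $h^i_k$ be column $i$ of $H_k$.

When $r=m$ and the sources reach the output only through the input, the plant is $G=W_yW_u^{-1}$, where $W_u$ and $W_y$ are the two blocks of rows of $W$. This allows linear feedback, Gaussian disturbances, and Gaussian errors on both measurements.

Two systems are *equivalent* if their transfer matrices differ by a permutation and nonzero scalings of the columns. Equivalent systems have the same plant.

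### 2.2 Data equation

For $\tau\in\{0,\dots,\ell-1\}^s$ define
$$\Phi_\ell(W)_\tau=\sum_{i=1}^r\sum_{k\in\mathbb Z}h^i_{k-\tau_1}\otimes\cdots\otimes h^i_{k-\tau_s}.\tag{3}$$
Cumulants add over independent terms, and those of $v$ vanish at order $s$. Hence
$$\operatorname{cum}(w_{t-\tau_1},\dots,w_{t-\tau_s})=\Phi_\ell(W\Lambda)_\tau,\qquad \Lambda=\operatorname{diag}(\kappa_i^{1/s}),\tag{4}$$
for any choice of complex roots. By symmetry and shift invariance, the number of distinct scalar entries is at most
$$d_s(\ell)=\binom{q\ell+s-1}{s}-\binom{q(\ell-1)+s-1}{s}.\tag{5}$$

## 3 Short-record system identification

Suppose that $N$ records of length $\ell$ are available.

**Step C.i:** Compute the sample moments across the records, and from them the order-$s$ sample cumulant array $\hat K$.

**Step C.ii:** Minimize $\|\hat K-\Phi_\ell(W\Lambda)\|$ over a prescribed compact set $\Theta$ of parameters $(A,B,C,\kappa)$ with $A$ stable. Call the resulting transfer matrix $\hat W$.

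**Step C.iii:** If $r=m$, set $\hat G=\hat W_y\hat W_u^{-1}$.

No initial state is estimated. The question is how large $\ell$ must be for (4) to have only one solution.

## 4 Identifiability from short records

We say that length-$\ell$ records *identify* $\mathcal S$ if every system satisfying Assumption 1, with at most $n$ states, at most $r$ sources and the same cumulants (4), is equivalent to $\mathcal S$. The competing system may have different source laws and noise.

A property is *generic* if it holds for all stable $(A,B,C)$ outside the zero set of a nonzero polynomial. The polynomial may depend on $s$, $\ell$ and the source cumulants.

**Theorem 1.** *Let $1\le r<q\le n$, let Assumption 1 hold, and let every $\kappa_i$ be nonzero.*

*(i) Length-$\ell$ records identify a generic $\mathcal S$ if $\ell\ge5$ and*
$$\binom{q(\ell-4)+s-2}{s-1}\ \ge\ n\Big(1+\frac rq\Big).\tag{6}$$

*(ii) They fail to identify a generic $\mathcal S$, even locally, if*
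$$d_s(\ell)<n(q+r).\tag{7}$$

*(iii) For fixed $q,r,s$ and $n\to\infty$, the least length which identifies a generic system satisfies*
$$\ell^*\sim c_s\,n^{1/(s-1)},\qquad c_s=\frac1q\Big[(s-1)!\Big(1+\frac rq\Big)\Big]^{1/(s-1)}.\tag{8}$$
*This remains true if all cumulants of orders up to $s$ are used.*

Open-loop operation confines $(A,B,C)$ to a special family and needs its own statement. Let
$$W=\begin{bmatrix}F\\GF\end{bmatrix},$$
where the unknown input filter $F$ is $m\times m$, stable and strictly proper of order $\nu$. The plant $G$ is $p\times m$, stable and proper, and in the next theorem $n$ denotes its order. Genericity now refers to the state-space matrices of $F$ and $G$.

**Theorem 2.** *Let $r=m\le p\le n$ and $m\le\nu\le\frac n2(1+m/p)$. Let Assumption 1 hold with every $\kappa_i$ nonzero. Suppose $\ell\ge5$ and*
$$\binom{p(\ell-4)+s-2}{s-1}\ \ge\ n\Big(1+\frac mp\Big)+m.\tag{9}$$
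*Then, for generic $(F,G)$, every open-loop system satisfying Assumption 1, with orders at most $(\nu,n)$ and the same cumulants (4), has the plant $G$. If instead $d_s(\ell)<n(m+p)$, these cumulants do not determine a generic plant.*

### 4.1 Single-input, single-output example

Take $q=2$ and $r=1$ in Theorem 1. The plant then has order and lag $n-1$. Evaluating (6) and (7) gives the following lengths.

| $n$ | required by $\ell>L$ | $s=3$ | $s=4$ |
|---|---|---|---|
| 100 | 100 | $9\le\ell^*\le13$ | $5\le\ell^*\le9$ |
| 1000 | 1000 | $28\le\ell^*\le32$ | $11\le\ell^*\le14$ |

## 5 Theory

Except in Lemma 7 and the necessity arguments, we absorb $\Lambda$ into $B$ and work over $\mathbb C$. Generic then means on a nonempty Zariski-open set. This implies genericity in the sense of Section 4, because the triples $(A,B\Lambda,C)$ with $(A,B,C)$ real and stable are Zariski dense. The coefficients $\delta_k$ of a strictly proper $\delta(z)$ are indexed as in (2).

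We use the following objects.

**Model variety $\mathcal M$:** the strictly proper $q\times r$ transfer matrices of McMillan degree $n$ for which $I-A^{\otimes s}$ is invertible. This is a smooth irreducible variety of dimension $n(q+r)$ [17]. With $\bar\tau=\max_a\tau_a$ and $b_i$ the columns of $B$,
$$\Phi_\ell(W)_\tau=\Big(\bigotimes_{a=1}^sCA^{\bar\tau-\tau_a}\Big)(I-A^{\otimes s})^{-1}\sum_ib_i^{\otimes s}.$$
Thus $\Phi_\ell$ extends to a regular map on $\mathcal M$.

**Tangent spaces:** with $R=(zI-A)^{-1}$, the tangent space at $W$ is
$$T_W=\{\dot CRB+CR\dot ARB+CR\dot B\}.$$
Its elements have poles only at eigenvalues of $A$. For invertible $A$, put $T_W^+=T_W\oplus z^{-1}\mathbb C^{q\times r}$. The identity $z^{-1}R=A^{-1}(R-z^{-1}I)$, applied twice to the middle term and once to the others, gives
$$z^{-1}T_W\subset T_W^+.\tag{10}$$

**Derivative $\mathcal D_W^\ell$:** let $\Phi_\ell(W_1,\dots,W_s)$ be the multilinear version of (3), with factor $a$ taken from $W_a$. Then
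$$\mathcal D_W^\ell\delta=\sum_{a=1}^s\Phi_\ell(W,\dots,\delta,\dots,W),$$
with $\delta$ in position $a$.

**Rank condition:**
$$\mathcal D_W^{\ell-1}\ \text{ is injective on }\ T_W^+.\tag{R}$$
This is a Zariski-open condition, since $T_W^+$ has constant dimension and the map depends rationally on the realization. It implies that $\Phi_\ell$ is an immersion at $W$.

Lemmas 1–3 establish (R). Lemmas 4–6 lead from (R) to global uniqueness.

**Lemma 1.** *For any $q,r\le n$, put $J=\lfloor n/q\rfloor+\lfloor n/r\rfloor$.*

*(a) The tuples $(H_0,\dots,H_{J-1})$ of order-$n$ systems are Zariski dense in $(\mathbb C^{q\times r})^J$.*

*(b) For generic $W$, an element of $T_W^+$ is zero if its first $\lceil n/q\rceil+\lceil n/r\rceil+1$ coefficients vanish.*

*Proof.* (a) Let $\alpha=\lfloor n/q\rfloor$ and $\beta=\lfloor n/r\rfloor$. Transposing if necessary, assume $\alpha q\le\beta r$. For a generic tuple the $\alpha\times\beta$ block-Hankel matrix has full row rank, since this is so for a generic system of order $\alpha q$. We can therefore solve
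$$H_{k+\beta}=\sum_{j=0}^{\beta-1}H_{k+j}Q_j,\qquad 0\le k<\alpha,$$
for $r\times r$ matrices $Q_j$. Continuing this recursion gives a system of order at most $\beta r\le n$. Such systems are limits of systems of order $n$.

(b) Generically $A$ is invertible, and the observability and controllability indices are $\lceil n/q\rceil$ and $\lceil n/r\rceil$. The minimal system $(A,AB,C)$ has the same indices. Near it, the Ho–Kalman construction [8] expresses all Markov parameters as regular functions of the first $\lceil n/q\rceil+\lceil n/r\rceil$. For $\delta\in T_W^+$, the sequence $\delta_1,\delta_2,\dots$ is a first-order variation of these Markov parameters, so it vanishes entirely. Also $\delta_0=0$ by hypothesis. $\square$

Define the sliding windows
$$g^i_k=(h^i_k,h^i_{k-1},\dots,h^i_{k-\ell+5})\in\mathbb C^{q(\ell-4)}.$$
They overlap, and the early ones are padded with zeros. Nevertheless their tensor powers are as independent as the dimension permits.

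**Lemma 2.** *Let $r\le q$, and let $J$ be any positive integer with $rJ\le\binom{q(\ell-4)+s-2}{s-1}$. For generic $H_0,\dots,H_{J-1}$, the tensors*
$$(g^i_k)^{\otimes(s-1)},\qquad 1\le i\le r,\quad 0\le k<J,\tag{11}$$
*are linearly independent.*

*Proof.* One example suffices. Number the windows by $\mu=rk+i$. Number the window coordinate with lag $j\ge0$ and channel $a\in\{1,\dots,q\}$ by $qj+a$. For $k\ge0$, let entry $a$ of $h^i_k$ be
$$\exp\big(-t\,s^{\,a-q(k+i/r)}\big),\qquad t>0.$$
Coordinate $qj+a$ of window $\mu$ is then $\exp(-t\alpha_\mu s^{qj+a})$ if $j\le k$, and zero otherwise. Here $\alpha_\mu=s^{-q\mu/r}$ is strictly decreasing in $\mu$.

Give each monomial of degree $s-1$ in the coordinates the weight $\phi=\sum s^{qj+a}$, summed over its factors. These weights are distinct, by uniqueness of base-$s$ expansions. Monomials in any initial set of coordinates are lighter than all other monomials.

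Take the $rJ$ lightest monomials, with weights $\phi_1<\dots<\phi_{rJ}$, and evaluate them on the windows. Entry $(\mu,\mu')$ of the resulting square matrix is either zero or $\exp(-t\alpha_\mu\phi_{\mu'})$.

No diagonal entry is zero. Indeed, a padded window $\mu=rk+i$ has its first $q(k+1)$ coordinates nonzero. These coordinates support at least $q(k+1)\ge\mu$ monomials, which therefore include the $\mu$th lightest.

By the strict rearrangement inequality, the identity is the unique permutation $\pi$ minimizing $\sum_\mu\alpha_\mu\phi_{\pi(\mu)}$. So the diagonal product dominates the determinant as $t\to\infty$, and the determinant is nonzero for large $t$. $\square$

For $\rho>0$, let $\delta^\rho$ have coefficients $\rho^k\delta_k$. Then $W^\rho$ is realized by $(\rho A,B,C)$, and $T^+_{W^\rho}=(T_W^+)^\rho$.

**Lemma 3.** *Let $W$ be stable, with $\operatorname{rank}H_0=r$ and the tensors (11) independent. Let $\mathcal T$ be a linear space of stable transfer matrices in which only zero has its first $J+3$ coefficients equal to zero. Then $\mathcal D^{\ell-1}_{W^\rho}$ is injective on $\mathcal T^\rho$ for all small $\rho>0$.*

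*Proof.* Use the indices $\tau\in\{0,\dots,\ell-2\}^s$ with $\tau_1=0$. Let $S_k$ be the term of (3) with summation index $k$, summed over $i$. It depends only on $H_0,\dots,H_k$. Let $\partial_k$ be its derivative with respect to $H_k$. We have
$$\big(\mathcal D^{\ell-1}_{W^\rho}\delta^\rho\big)_\tau=\rho^{-\sum_a\tau_a}\sum_{k\ge0}\rho^{sk}\,dS_k(\delta)_\tau .$$
If the first nonzero coefficient of $\delta$ is $\delta_k$, the sum equals $\rho^{sk}\big((\partial_k\delta_k)_\tau+O(\rho^s)\big)$.

Choose an echelon basis of $\mathcal T$, so that leading coefficients with the same index are independent. All leading indices are at most $J+2$. Rescale the rows and columns of the map and let $\rho\to0$. It then suffices to prove, for $q\times r$ matrices $E_k$ with columns $E_k^i$, that
$$\sum_{k=0}^{J+2}\partial_kE_k=0\quad\Longrightarrow\quad E_0=\dots=E_{J+2}=0 .$$

When $\tau_2,\dots,\tau_s\ge1$,
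$$(\partial_kE_k)_\tau=\sum_iE_k^i\otimes h^i_{k-\tau_2}\otimes\cdots\otimes h^i_{k-\tau_s}.$$
Letting $\tau_2,\dots,\tau_s$ range over $\{3,\dots,\ell-2\}$ gives
$$\sum_{k=3}^{J+2}\sum_iE_k^i\otimes(g^i_{k-3})^{\otimes(s-1)}=0 ,$$
so $E_k=0$ for $k\ge3$. Next, $\tau=(0,2,\dots,2)$ gives $\sum_iE_2^i\otimes(h_0^i)^{\otimes(s-1)}=0$, so $E_2=0$. In the same way $\tau=(0,1,\dots,1)$ gives $E_1=0$.

Finally, $\tau=0$ gives $\sum_i(\xi^TE_0^i)(\xi^Th_0^i)^{s-1}=0$ for all $\xi$. Choose coordinates with $\xi_i=\xi^Th^i_0$ for $i\le r$. Since $s\ge3$, the monomials $\xi_j\xi_i^{s-1}$ are distinct for distinct pairs $(i,j)$. Hence $E_0=0$. $\square$

**Lemma 4.** *Let $\mathcal U\subset\mathcal M$ be a nonempty Zariski-open set on which $\Phi_\ell$ is an immersion. For generic $W\in\mathcal U$, every stable $W'$ of order at most $n$ with $\Phi_\ell(W')=\Phi_\ell(W)$ lies in $\mathcal U$. Moreover, there is a holomorphic map $\sigma$ from a neighborhood of $W$ into $\mathcal U$ with*
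$$\sigma(W)=W',\qquad \Phi_\ell\circ\sigma=\Phi_\ell .$$

*Proof.* The Zariski closure $Y$ of $\Phi_\ell(\mathcal M)$ has the same dimension as $\mathcal M$. Three sets have smaller dimension: the singular locus of $Y$, the image of $\mathcal M\setminus\mathcal U$, and the image of the systems of lower order. For generic $W$, the point $\Phi_\ell(W)$ avoids their closures. Then $W'\in\mathcal U$, and $\Phi_\ell$ maps neighborhoods of both $W$ and $W'$ biholomorphically onto a neighborhood of the same smooth point of $Y$. Compose the first map with the inverse of the second. $\square$

The next lemma uses the spare sample.

**Lemma 5.** *Let $W,W',\delta,\delta'$ be stable, let $W'$ satisfy (R), and suppose*
$$\Phi_\ell(W)=\Phi_\ell(W'),\qquad \mathcal D^\ell_W\delta=\mathcal D^\ell_{W'}\delta'.$$
*Let $f=1-\zeta z^{-1}$ and $P=P_0+P_1z^{-1}$, with constant $q\times q$ matrices $P_0,P_1$. There is $\zeta_0>0$, depending only on $W'$, such that for $|\zeta|<\zeta_0$,*
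$$f\delta=PW\ \text{ and }\ f\delta'-PW'\in T^+_{W'}\quad\Longrightarrow\quad f\delta'=PW'.$$

*Proof.* Multiply each argument of the multilinear map by a matrix polynomial of degree at most one in $z^{-1}$. By (3), the new array of length $\ell-1$ is a linear function of the old array of length $\ell$, and this function depends only on the multipliers. The two assumed equalities therefore give, respectively,
$$\mathcal D^{\ell-1}_{fW}(PW)=\mathcal D^{\ell-1}_{fW'}(PW'),\qquad \mathcal D^{\ell-1}_{fW}(f\delta)=\mathcal D^{\ell-1}_{fW'}(f\delta').$$
If $f\delta=PW$, subtraction yields $\mathcal D^{\ell-1}_{fW'}(f\delta'-PW')=0$. On the fixed finite-dimensional space $T^+_{W'}$, the map $\mathcal D^{\ell-1}_{fW'}$ is continuous in $\zeta$ and injective at $\zeta=0$. So it is injective for small $\zeta$. $\square$

Write $X(z)=(zI-A)^{-1}B$ for the state response. Because $r<q$, at every $\zeta$ which is not a pole there are nonzero $\eta$ with $\eta^TW(\zeta)=0$. For these, the resolvent identity gives
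$$\frac{\eta^TW(z)}{z-\zeta}=-\psi X(z),\qquad \psi=\eta^TC(\zeta I-A)^{-1}.\tag{12}$$

**Lemma 6.** *Let $r<q\le n$. Generically $A$ is invertible, $CB$ has rank $r$, and the pencil*
$$\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}$$
*has full column rank for every $z\in\mathbb C$. In that case the rows of $C$ and the rows $\psi$ in (12), with $\zeta$ in any small disc about $0$, span $\mathbb C^{1\times n}$.*

*Proof.* Let $(A,B)$ be controllable and $B$ injective. The triples $(z,\xi,u)$ with $(zI-A)\xi=Bu$ and $(\xi,u)\neq0$ form, up to scaling of $(\xi,u)$, a family of dimension $r$. On this family $\xi\ne0$, so $C\xi=0$ imposes $q>r$ independent conditions on $C$. A generic $C$ therefore admits no solution. The other two properties are plainly generic.

Now let $x$ be annihilated by all the stated rows. Then $C(\zeta I-A)^{-1}x\in\operatorname{im}W(\zeta)$ for small $\zeta$. Hence there are rational vectors $\xi(z),u(z)$ with
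$$(zI-A)\xi-Bu=x,\qquad C\xi=0 .$$
They have no finite poles, because the pencil is everywhere injective, and so they are polynomial. A nonzero leading coefficient of $\xi$ would lie in $\operatorname{im}B\cap\ker C=\{0\}$. Thus $\xi=0$ and $x\in\operatorname{im}B$. Since $Cx=0$, we get $x=0$. $\square$

**Lemma 7.** *Work over $\mathbb R$, under the hypotheses of Theorem 1. Let $\mathcal J\subset\{2,\dots,s\}$ contain $2$ or $s$, and suppose $\sum_{j\in\mathcal J}d_j(\ell)<n(q+r)$. Then, arbitrarily near a generic $\mathcal S$, there are inequivalent systems with the same source laws and noise whose length-$\ell$ records have the same cumulants at all orders in $\mathcal J$.*

*Proof.* These cumulants define a rational map with fewer components than the dimension of the manifold of systems. Near a generic $W$ its rank is constant, so its level set through $W$ has positive dimension.

Take $j\in\mathcal J\cap\{2,s\}$. Every source has a nonzero cumulant of order $j$. The order-$j$ arrays of the $r$ individual columns of $W$ are generically independent, as one sees from $A=0$ with $\operatorname{rank}CB=r$. For each permutation of the columns, equality of cumulants therefore fixes the $j$th powers of the column scalings. So the level set contains only finitely many systems equivalent to $W$. $\square$

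### Proof of Theorem 1

*The generic set.* Let $J=\lfloor n/q\rfloor+\lfloor n/r\rfloor$. Condition (6) implies the hypothesis of Lemma 2. By Lemmas 1 and 2, a generic stable $W$ satisfies the hypotheses of Lemma 3 with $\mathcal T=T_W^+$. So (R) holds at some $W^\rho$, and therefore holds generically.

Define
$$\gamma(\xi)=\sum_i\sum_{k\ge0}A^kb_i\,(\xi^TA^kb_i)^{s-1},\qquad \xi\in\mathbb C^n,$$
which is rational in $(A,B)$. Generically the vectors $\gamma(\xi)$ span $\mathbb C^n$. To see this, take $A$ to be the down-shift, $b_1$ the first unit vector and the other $b_i$ zero. Then $\gamma(\xi)=(\xi_1^{s-1},\dots,\xi_n^{s-1})^T$.

Let $\mathcal U$ be a nonempty Zariski-open set on which this spanning property, (R) and the properties in Lemma 6 all hold. Let $W$ be stable and generic as in Lemma 4. Let $W'$ be a stable competitor with the same cumulants, and let $\sigma$ be the map given by that lemma. Primes will mark the objects belonging to $W'$.

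*The annihilators agree.* For $\delta\in T_W$, put $\delta'=d\sigma(\delta)\in T_{W'}$. Differentiating $\Phi_\ell\circ\sigma=\Phi_\ell$ gives $\mathcal D_W^\ell\delta=\mathcal D^\ell_{W'}\delta'$. The membership condition in Lemma 5 is automatic, by (10) and because $MW'\in T_{W'}$ for every constant $M$.

Take $\zeta$ small, $\eta^TW(\zeta)=0$ and $0\ne c\in\mathbb C^q$. By (12),
$$\delta=\frac{c\,\eta^TW}{z-\zeta}$$
belongs to $T_W$, and $f\delta=z^{-1}c\,\eta^TW$. Lemma 5 gives
$$d\sigma\Big(\frac{c\,\eta^TW}{z-\zeta}\Big)=\frac{c\,\eta^TW'}{z-\zeta}.\tag{13}$$
Since $A'$ is invertible, an element of $T_{W'}$ has no pole at a small $\zeta$. Therefore $\eta^TW'(\zeta)=0$.

This holds for all small $\zeta$ and all such $\eta$. Both transfer matrices have normal rank $r$, so $W'=WQ$ for an invertible rational $r\times r$ matrix $Q$.

*The states can be matched.* We have $CXQ=C'X'$. Applying (12) to both systems gives $\psi XQ=\psi'X'$. By Lemma 6, it follows that $XQ=SX'$ for a constant matrix $S$. The rows of $XQ$ are independent over $\mathbb C$ by controllability, so $S$ is invertible. After changing the competitor's state basis,
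$$X'=XQ,\qquad C'=C.$$

*The output matrix can be varied freely.* Lemma 5 with $f=1$ gives $d\sigma(MW)=MW'$ for constant $M$. Together with (12), (13) and Lemma 6, this shows that
$$d\sigma(\dot CX)=\dot CXQ\qquad\text{for every }\dot C\in\mathbb C^{q\times n}.\tag{14}$$

The same reasoning applies at $\tilde CX$ for every $\tilde C$ near $C$. It gives $\sigma(\tilde CX)=\tilde CXQ_{\tilde C}$, with (14) valid at that point and with $Q_{\tilde C}$ in place of $Q$. For fixed $|z|>1$ the matrix $\tilde CX(z)$ is injective, so $Q_{\tilde C}(z)$ is holomorphic in $\tilde C$. Differentiate in $\tilde C$ and compare with (14). The result is $\tilde CX\dot Q=0$, so $Q_{\tilde C}$ does not depend on $\tilde C$. Consequently
$$\Phi_\ell(\tilde CX)=\Phi_\ell(\tilde CX')\tag{15}$$
for $\tilde C$ near $C$. Both sides are polynomial in $\tilde C$, so (15) holds for every $\tilde C$.

*Recovery of $A$ and $B$.* Since $q\ge2$, we may choose two rows $\chi^T,\xi^T$ of $\tilde C$ freely. In (15), use $\chi$ in the first tensor factor and $\xi$ in the others. The indices $\tau=0$ and $\tau=(0,1,\dots,1)$ give
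$$\gamma(\xi)=\gamma'(\xi),\qquad A\gamma(\xi)=A'\gamma'(\xi).$$
These vectors span $\mathbb C^n$, so $A=A'$. It follows that
$$\sum_i(\xi^Tb_i)^s=\xi^T\gamma(\xi)-\xi^TA\gamma(A^T\xi)=\sum_i(\xi^Tb'_i)^s .$$

Both $B$ and $B'$ have independent columns. The gradients of this form span $\operatorname{im}B$ and also $\operatorname{im}B'$, so these spaces coincide, and we may regard it as a form in $r$ variables. Its Hessian determinant is a nonzero multiple of both $\prod_i(\xi^Tb_i)^{s-2}$ and $\prod_i(\xi^Tb_i')^{s-2}$. By unique factorization, the $b_i'$ are multiples of the $b_i$ in some order. Comparing coefficients shows that the multipliers are $s$th roots of unity. Thus
$$W'=W\Pi,\tag{16}$$
where $\Pi$ is a permutation matrix scaled by $s$th roots of unity. Restoring the factors $\Lambda$ and $\Lambda'$ proves (i). Competitors with fewer sources, or with a vanishing source cumulant, were included as matrices with zero columns.

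*Necessity and asymptotics.* Part (ii) is Lemma 7 with $\mathcal J=\{s\}$. As $\ell\to\infty$, the left side of (6) is asymptotic to $(q\ell)^{s-1}/(s-1)!$. Both $d_s(\ell)$ and $\sum_{j=2}^sd_j(\ell)$ are asymptotic to $q$ times this quantity. Since $n(q+r)=q\cdot n(1+r/q)$, the upper bound from (i) and the lower bounds from Lemma 7 agree asymptotically. This proves (iii). $\square$

### Proof of Theorem 2

Replace $\mathcal M$ by the smooth irreducible variety of pairs $(F,G)$ of orders $(\nu,n)$ at which $\Phi_\ell$ is defined. Pairs of lower order form families of smaller dimension, so Lemma 4 holds with the same proof.

Write $G=D+\bar G$ with $\bar G$ strictly proper. Generically both state matrices and the first coefficient $F_0$ are invertible. Define
$$T_W^+=\left\{\begin{bmatrix}\Psi\\\Gamma F+G\Psi\end{bmatrix}:\ \Psi\in T_F^+,\ \Gamma\in\mathbb C^{p\times m}+T_{\bar G}^+\right\}.$$
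This space has constant dimension and is compatible with $\delta\mapsto\delta^\rho$. It contains the tangent vectors of the open-loop family and, by (10), their products with $z^{-1}$. We use it in (R) and in Lemma 5.

Put $J=\lfloor n/p\rfloor+\lfloor n/m\rfloor+1$. By Lemma 1(a), the freedom of $D$ and the invertibility of $F_0$, the first $J$ coefficients of $GF$ range over a Zariski-dense set. By (9), Lemma 2 applies to the $p$ output channels alone. Hence the tensors (11) are generically independent.

Suppose the first $J+3$ coefficients of an element of $T_W^+$ vanish. The bound on $\nu$ gives $2\lceil\nu/m\rceil+1\le J+3$, so $\Psi=0$ by Lemma 1(b). Then the constant term and the next $J+2$ coefficients of $\Gamma$ vanish, so $\Gamma=0$ by the same lemma. Lemma 3 now shows that (R) holds generically.

Let $(F',G')$ be a competitor of a generic pair, with $\sigma$ as in Lemma 4. For small $\zeta$, the variation
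$$\dot F=0,\qquad \dot G=\frac{G(z)-G(\zeta)}{z-\zeta}$$
is tangent, since it changes only the plant's output matrix. The corresponding $\delta$ satisfies $f\delta=PW$ with
$$P=z^{-1}\begin{bmatrix}0&0\\-G(\zeta)&I\end{bmatrix},$$
and $PW'\in T^+_{W'}$. By Lemma 5, the image of this variation under $d\sigma$ is
$$\dot F'=0,\qquad \dot G'=\frac{G'(z)-G(\zeta)}{z-\zeta}.$$
A tangent vector at $G'$ has no pole at $\zeta$. So $G'(\zeta)=G(\zeta)$ for all small $\zeta$, and $G'=G$.

For the last assertion, hold $F$ and $D$ fixed and vary the real $\bar G$ over its manifold of dimension $n(m+p)$. If $d_s(\ell)$ is smaller, the level set of the cumulants through a generic point has positive dimension. $\square$

**Remark 1 (Five samples).** A non-Gaussian law with finite moments of all orders has infinitely many nonzero cumulants [11]. At $\ell=5$, the left side of (6) is at least $s$. Thus, for a single such source, five-sample records identify a generic system of any order $n\ge q$, using a sufficiently high $s$.

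**Remark 2 (The hypotheses).** With Gaussian sources, the law of a record depends on $W$ only through $d_2(\ell)\le q^2\ell$ numbers. The count in Lemma 7 then forces $\ell$ to grow linearly with $n$. Genericity is also needed. The systems $w_t=(e_{t-1},e_{t-n})$ and $w_t=(e_{t-1},e_{t-n+1})$ have identically distributed records for all $\ell\le n-2$, whatever the source law.

**Remark 3 (Mixed archives).** For zero-mean signals, third cumulants are third moments and so average over operating regimes. The source laws and Gaussian noise may therefore differ between records, provided each record is stationary with zero mean and $W$ is common to all. Equation (4) with $s=3$ then holds with the averaged $\kappa_i$. If these are nonzero, Theorems 1 and 2 apply even when most records are unexcited.

## 6 Weakly excited archives

Theorem 1 concerns particular statistics of the records. When the excitation is weak, its thresholds govern every estimator. Let
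$$w_t=\varepsilon Cx_t+v_t,$$
where $\varepsilon\in(0,1]$ is known and $v$ is standard white Gaussian noise. Suppose the $N$ records are independent. Define $\operatorname{dist}(\hat W,W)=\inf_\Pi\|\hat W\Pi-W\|_{H_2}$, the infimum being over scaled permutation matrices.

**Theorem 3.** *Assume the hypotheses of Theorem 1(i), with bounded sources and a generic system.*

*(a) If $\Theta$ contains the true parameters, Step C.ii applied to $\varepsilon^{-s}\hat K$ gives*
$$\operatorname{dist}(\hat W,W)=O_P\big(\varepsilon^{-s}N^{-1/2}\big),$$
*uniformly in $\varepsilon$.*

*(b) Suppose also that $\sum_{j=2}^{s-1}d_j(\ell)<n(q+r)$. Then there is a fixed inequivalent $W'$, which may be chosen arbitrarily near $W$, such that the total variation distance between the laws of the two archives tends to zero whenever $N\varepsilon^{2s}\to0$.*

*Proof.* (a) The moments of a record are bounded uniformly in $\varepsilon$, so $\hat K$ has error $O_P(N^{-1/2})$. The minimizer therefore satisfies
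$$\Delta:=\|\Phi_\ell(\hat W\hat\Lambda)-\Phi_\ell(W\Lambda)\|=O_P(\varepsilon^{-s}N^{-1/2}).$$
It remains to show that $\operatorname{dist}\le c\,\Delta$ on $\Theta$ for some constant $c$.

Otherwise there are parameters in $\Theta$ with $\operatorname{dist}_j>j\Delta_j$. The distances are bounded, so $\Delta_j\to0$. Pass to a subsequence along which the parameters and the $\Lambda_j$ converge. By (16), $W_j\Lambda_j\Pi^{-1}\to W\Lambda$ for some $\Pi$ which leaves $\Phi_\ell$ unchanged. The limiting realization is minimal, so this convergence takes place in $\mathcal M$. There $\Phi_\ell$ is an immersion at $W\Lambda$. Hence $\operatorname{dist}_j\le c\,\Delta_j$ for some $c$ and all large $j$, a contradiction.

(b) Take $W'$ from Lemma 7 with $\mathcal J=\{2,\dots,s-1\}$. Let $Z$ and $Z'$ be the noise-free records of the two systems at unit amplitude. They have zero mean, norm at most some $b$, and equal moments below order $s$.

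We use the standard Gaussian-mixture estimate, as in [2,3]. Relative to the standard Gaussian law, an observed record has density
$$\varphi(y)=\mathbb E\exp\big(\varepsilon y^TZ-\varepsilon^2\|Z\|^2/2\big),$$
and $\varphi'$ is defined likewise. Jensen's inequality gives $\varphi'\ge e^{-b^2/2}$. Integrating $(\varphi-\varphi')^2$ against the Gaussian law and expanding the exponential bounds the $\chi^2$ divergence by
$$e^{b^2/2}\sum_{j\ge s}\frac{\varepsilon^{2j}}{j!}\big\|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}\big\|^2=O(\varepsilon^{2s}).$$
The Kullback–Leibler divergence between the archives is thus $O(N\varepsilon^{2s})$. Pinsker's inequality completes the proof. $\square$

Fix $q,r,s$ and $\theta>0$, and define $c_2$ by the formula in (8). For large $n$, both parts apply throughout the range
$$(1+\theta)\,c_s\,n^{1/(s-1)}\ \le\ \ell\ \le\ (1-\theta)\,c_{s-1}\,n^{1/(s-2)}.$$
In this range the required number of records is of order $\varepsilon^{-2s}$ as $\varepsilon\to0$. Shortening the records past the next threshold costs a further factor $\varepsilon^{-2}$, provided the source cumulants of order $s+1$ are also nonzero.

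## 7 Conclusion

The lag limits the usable record length when initial states are arbitrary. For generic systems in stationary operation, with fewer non-Gaussian sources than measured channels and nonzero source cumulants of order $s$, that limit is replaced by $c_sn^{1/(s-1)}$. Above this threshold the cumulants determine the system up to equivalence. Below it they do not, even locally.

Three questions remain. Step C.ii is nonconvex, and we give no efficient algorithm for it. The constants in Theorem 3 depend on the system, and we have not bounded their growth with $n$. Finally, the uniqueness proof uses left annihilators of $W$, so it does not cover $r\ge q$.

## References

[1] E.S. Allman, C. Matias and J.A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

[2] A.S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A.S. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.

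[3] A.S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 2020.

[4] M.K. Camlibel and P. Rapisarda. Beyond the fundamental lemma: from finite time series to linear system. arXiv:2405.18962, 2024.

[5] A. Casarotti and M. Mella. From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25, 2023.

[6] L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

[7] G.B. Giannakis and J.M. Mendel. Identification of nonminimum phase systems using higher order statistics. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37, 1989.

[8] B.L. Ho and R.E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

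[9] C.M. Holcomb and R.R. Bitmead. Subspace identification with multiple data records: unlocking the archive. arXiv:1704.02635, 2017.

[10] S. Kiani and C.M. Lagoa. Willems' fundamental lemma with large noisy fragmented dataset. arXiv:2604.00338, 2026.

[11] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44, 1939.

[12] I. Markovsky and F. Dörfler. Identifiability in the behavioral setting. *IEEE Transactions on Automatic Control*, 68, 2023.

[13] J.M. Mendel. Tutorial on higher-order statistics (spectra) in signal processing and system theory. *Proceedings of the IEEE*, 79, 1991.

[14] C.O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J.I. Coons and E. Robeva. Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818, 2026.

[15] H.J. van Waarde, C. De Persis, M.K. Camlibel and P. Tesi. Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Systems Letters*, 4, 2020.

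[16] J.C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54, 2005.

[17] A. Tannenbaum. *Invariance and System Theory: Algebraic and Geometric Aspects*. Lecture Notes in Mathematics 845, Springer, 1981.
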